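# Error-Free Classification in Sparse Random Graphs via Cops and Robbers

Claude

*Autonomous unpublished manuscript*

Spectral methods recover the planted partition of a random graph of bounded average degree exactly on a large 'core', but the core is itself hidden. We ask how many vertices of a planted class can be named if, with high probability, no mistake is allowed. For classes of equal expected degree above the Kesten–Stigum bound, the answer is governed by a game of cops and robbers on the non-zero entries of the density matrix. If a robber who starts at the given class is caught in $t$ rounds, then the answer is $\exp((\kappa+o(1))\ln n/\ln_{(t+1)}n)$, where $\ln_{(t+1)}$ is the $(t+1)$-fold logarithm and $\kappa$ is given by a variational formula. If the robber escapes and the model is unfrozen, then the answer is $n^{\Theta(\gamma)}$, where $\gamma$ is the probability that a robber who cannot see the cop survives $\log^*n$ rounds. For planted 3-colourings of average degree $4<d<4.91$ this is $n^{\Theta(2^{-\log^*n})}$. If the robber escapes and all non-zero densities are scaled up sufficiently, then every core vertex of the class can be named. The lower bounds are attained in polynomial time, and the upper bounds hold for all algorithms.

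## 1. Introduction and results

### 1.1. Classifying vertices without error

A planted partition of a random graph of bounded average degree cannot be recovered completely. Nonetheless, extending the work of Alon and Kahale [3], Coja-Oghlan [7] showed that under a separation condition the algorithm `Partition` makes no mistake on a subgraph $H$, the *core*, which contains all but a small fraction of the vertices.

The core is defined in terms of the planted partition. Hence the user of the algorithm learns that most of its answers are correct, but not which ones. Can the core be certified? More generally, *how many vertices of a class can be named without a single error?*

We find that the order of magnitude of the logarithm of this number is often unrelated to the fraction of vertices that can be classified correctly. It depends instead on the positions of the zeros in the density matrix, and an infinite hierarchy of rates occurs.

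### 1.2. The model and a pursuit game

Fix $k\ge2$, a positive probability vector $\pi$ on the set $[k]$ of *types*, and a symmetric non-negative matrix $c=(c_{ij})$. Each vertex $v\in V=[n]$ independently receives a type $\psi(v)$ with distribution $\pi$, and we set $V_i=\psi^{-1}(i)$. Each pair $v,w$ is then joined independently with probability $c_{\psi(v)\psi(w)}/n$. In the notation of [7], the result is $G=G_{n,k}(\psi,c/n)$.

The *support graph* $\Gamma$ has vertex set $[k]$ and an edge $ij$, possibly a loop, whenever $c_{ij}>0$. We write $\Gamma(i)$ for the neighbourhood of $i$. The following conditions are assumed throughout.

**M1.** There is $d>1$ such that $\sum_j\pi_jc_{ij}=d$ for all $i$.

**M2.** $\Gamma$ is connected and not bipartite.

**M3.** For all $i\ne j$ the matrix $(c_{ab}\pi_b)_{a,b}$ has an eigenvector $\phi$ with $\phi_i\ne\phi_j$ whose eigenvalue $\mu$ satisfies $\mu^2>d$.

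Conditions **M1** and **M2** are standard [4, 19], and **M3** is the Kesten–Stigum condition for every pair of types. Expanding in an eigenbasis shows that **M3** holds if $\sum_a\pi_a(c_{ia}-c_{ja})^2>d(1/\pi_i+1/\pi_j)$ for all $i\neq j$. Thus, it is weaker than the separation condition **R3** of [7].

A *symmetry* is a permutation of $[k]$ that preserves $\pi$ and $c$. Since the graph carries no information on symmetries, we call $S\subset V$ *$i$-pure* if $S\subset V_{\tau(i)}$ for some symmetry $\tau$. Algorithms receive $G$ and know $\pi$ and $c$. We say that $N=N(n)$ is

- *attainable* for type $i$ if some randomized polynomial-time algorithm outputs an $i$-pure set of size at least $N$ with probability $1-o(1)$ ('w.h.p.');
- *unattainable* for type $i$ if every algorithm, efficient or not, does so with probability $o(1)$.

Now consider the following game on $\Gamma$. A robber stands at $a$ and a cop at $b$. In each round the robber moves along an edge, and then the cop moves along an edge. A player can stay put only by using a loop. The robber is *caught* if both occupy the same vertex at the end of a round, and from then on the cop copies his moves. Let $\operatorname{capt}(a,b)\in\{0,1,\dots,\infty\}$ be the least number of rounds in which the cop can force a capture, with $\operatorname{capt}(a,a)=0$. Set
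$$t(i)=\min_{j\ne i}\operatorname{capt}(i,j).$$

### 1.3. The results

Suppose first that $t=t(i)<\infty$. Let $T$ be a finite tree with root $o$ and height at most $t$. Let $\partial T$ be the set of its vertices at depth $t$, and let $x^-$ denote the parent of $x$. For a homomorphism $\sigma:T\to\Gamma$ with $\sigma(o)=i$ define
$$\operatorname{gap}(T,\sigma)=\min_{\sigma'}\sum_{x\in\partial T}\ln\frac{c_{\sigma(x^-)\sigma(x)}}{c_{\sigma'(x^-)\sigma(x)}},\tag{1.1}$$
where $\sigma'$ ranges over the homomorphisms that agree with $\sigma$ on $\partial T$ but not at $o$. There is such a $\sigma'$: along each branch $\sigma$ is a walk of the robber, and $\sigma'$ can record the replies of an optimal cop. Let
$$\kappa=\kappa(i)=\sup\{\operatorname{gap}(T,\sigma)/\#\partial T:\ \partial T\ne\emptyset,\ \sigma(o)=i\}.$$

**Theorem 1.1.** *Suppose that $t=t(i)<\infty$. Then $0<\kappa<\infty$, and for every $\varepsilon>0$*
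$$\exp\Big((\kappa-\varepsilon)\frac{\ln n}{\ln_{(t+1)}n}\Big)\ \text{ is attainable, while }\ \exp\Big((\kappa+\varepsilon)\frac{\ln n}{\ln_{(t+1)}n}\Big)\ \text{ is unattainable}$$
*for type $i$.*

If $t(i)=\infty$, we handicap the robber. He must choose a walk of length $h$ from $i$ in advance. The cop chooses a starting vertex $j\ne i$ and learns the walk one step at a time. Both may randomize. Let $\gamma_h(i)$ be the value of this finite zero-sum game, *i.e.*, the probability that the robber is not caught under optimal play.

Further, let $(\mathbb T,\sigma)$ be the branching process whose root has a type with distribution $\pi$, and in which a vertex of type $a$ has $\mathrm{Po}(\pi_bc_{ab})$ children of type $b$, independently for each $b$. The model is *unfrozen* if almost surely, for every $j$, some homomorphism $\mathbb T\to\Gamma$ maps the root to $j$ and differs from $\sigma$ on only finitely many vertices. As usual, $\log^*n$ is the least $s$ with $\ln_{(s)}n\le1$.

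**Theorem 1.2.** *Suppose that $t(i)=\infty$, and let $\gamma=\gamma_{\log^*n}(i)$. Then $\gamma=\exp(-\Theta(\log^*n))$, and there is a constant $C$ such that the following holds.*

1. *$n^{\gamma/C}$ is attainable for type $i$.*
2. *If the model is unfrozen, then $n^{C\gamma}$ is unattainable for type $i$.*

For large degrees an escaping robber yields a set of linear size.

**Theorem 1.3.** *Fix $\pi$ and the matrix $c/d$, let $d$ be sufficiently large, and let $H$ be the core from [7]. There is a polynomial-time algorithm that outputs a set $S_i$ for each $i$ with $t(i)=\infty$ such that w.h.p., for some symmetry $\tau$ and all these $i$,*
$$H\cap V_{\tau(i)}\subset S_i\subset V_{\tau(i)}.$$

If $\Gamma(i)\subset\Gamma(j)$ for some $j\ne i$, then $t(i)=1$. If there is no such inclusion at all, then the robber can always move out of the cop's reach, and all $t(i)$ are infinite. Thus, for large $d$ the question of Section 1.1 has the following answer: *a superset of the core can be classified without error if and only if no neighbourhood in $\Gamma$ contains another.*

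One case remains open. If $t(i)=\infty$, the model is not unfrozen, and Theorem 1.3 does not apply, then we only prove the lower bound of Theorem 1.2.

### 1.4. Related work

Most work on sparse planted partitions concerns the *fraction* of misclassified vertices. A partition correlated with the planted one can be found above the Kesten–Stigum bound [4, 12, 15, 19], and optimal or nearly optimal error rates are known in various regimes [6, 14, 21]. At bounded degree these rates are positive constants, so they do not yield an error-free set of unbounded size. Exact recovery of the partition or of a single class requires logarithmic degree [1, 2]. Kleijn and van Waaij [11] construct confidence sets for the entire assignment. We know of no earlier work on the size of error-free sets at bounded degree.

The game of cops and robbers is due to Nowakowski and Winkler [16] and Quilliot [17]. Its connection with homomorphisms from trees was discovered by Brightwell and Winkler [5], who showed that the graphs without frozen Gibbs measures are the dismantlable (cop-win) ones. Our translation of strategies into homomorphisms is theirs. What is new here is that the length of the game, and its value against an oblivious robber, determine rates of inference.

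Minimal rearrangements below the freezing threshold were studied by Semerjian [18], and Molloy [13] located this threshold for random colourings with many colours. For colourings, the argument behind Theorem 1.3 goes back to [3, 8]. The scale $\ln n/\ln_{(t+1)}n$ is known as the maximum degree of the $t$th power of a sparse random graph; see Garapaty, Lokshtanov, Maji and Pothen [10] and Frieze and Raut [9].

### 1.5. Techniques and outline

To name $N$ vertices we need $N$ vertices whose types are wrong with probability $o(1/N)$ each. Such vertices have very atypical neighbourhoods. The algorithm `Select` computes a rough partition of most of the graph and searches the remainder for copies of one particular tree, which encodes a strategy of the robber. Each round that he survives allows the tree one more level, and this replaces a logarithm in the cost of the tree by the next iterated logarithm.

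Conversely, a strategy of the cop changes the type of a vertex while altering few other types. A double-counting argument shows that a large set of such vertices is unlikely to be pure. For Theorem 1.2 we also need to prove that rearrangements have exponential tails throughout the unfrozen phase.

Section 2 contains examples. Sections 3–5 describe and analyse `Select`. The upper bounds are proved in Section 6, Theorem 1.3 in Section 7, and three auxiliary lemmas in Section 8.

### 1.6. Notation and preliminaries

Constants may depend on $\pi$ and $c$. In a rooted tree, $\operatorname{ch}(x)$ is the number of children of $x$, and $\operatorname{vol}(A)=\sum_{x\in A}(1+\operatorname{ch}(x))$. A subtree $A$ containing the root is determined by recording, in breadth-first order, which children of its vertices belong to $A$. These records form a prefix-free code. Hence,
$$\text{at most }2^u\text{ subtrees containing the root have volume at most }u.\tag{1.2}$$

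By **M1**, the unlabelled tree $\mathbb T$ has offspring distribution $\mathrm{Po}(d)$. Let $Z_s$ be the size of its $s$th generation, and let $g(x)=d(e^x-1)$. Then
$$\mathrm E\exp(\lambda Z_s)=\exp(g^{\circ s}(\lambda)).\tag{1.3}$$
Put $\lambda_0=\ln n$ and $\lambda_{s+1}=g^{-1}(\lambda_s)$, and let $h(n)$ be the last index with $\lambda_{h(n)}\ge1$. The iterates $g^{\circ j}(1)$ tend to infinity, and $e^x\le g(x)\le e^{2x}/2$ for large $x$. Consequently, for $h=h(n)$,
$$h=\log^*n+O(1),\qquad \lambda_h=O(1),\qquad \sum_{s=0}^hk^{h-s}/\lambda_s=O(1).\tag{1.4}$$

By **M2**, there is $\theta$ such that any two vertices of $\Gamma$ are joined by a walk of length exactly $\theta$. Call a position $(a,b)$ *open* if $\operatorname{capt}(a,b)=\infty$. As there are only $k^2$ positions, all other positions have $\operatorname{capt}(a,b)\le k^2$. Moreover,
$$\text{if }(a,b)\text{ is open, there is }a'\in\Gamma(a)\text{ such that }(a',b')\text{ is open for all }b'\in\Gamma(b).\tag{1.5}$$

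**Lemma 1.4.** *There is a constant $C$ such that, for all $R\ge1$, the typed subgraph of $G$ induced on the ball of radius $R$ about a given vertex is within total variation distance $C^R/n$ of $(\mathbb T,\sigma)$ truncated at depth $R$. The same holds for two given vertices and two independent trees.*

**Lemma 1.5.** *Suppose that $t(i)=\infty$, and write $\gamma_h=\gamma_h(i)$.*

1. *We have $k^{-h}\le\gamma_h\le(1-1/k)^{\lfloor h/\theta\rfloor}$.*
2. *For each $h$ the cop has a randomized strategy such that, for all $s\le h$, every walk from $i$ survives $s$ rounds with probability at most $k^{k^2+h-s}\gamma_h$.*

In particular, $\gamma_h\le\gamma_s\le k^{k^2+h-s}\gamma_h$ for $s\le h$, and therefore
$$\gamma_{h(n)}=\Theta(\gamma_{\log^*n}).\tag{1.6}$$

## 2. Applications and examples

In this section $\pi$ is uniform.

### 2.1. Planted partitions

Let $c_{ii}=a>0$ and $c_{ij}=b>0$ for $i\ne j$, with $(a-b)^2>k(a+(k-1)b)$. Then **M1**–**M3** hold and $t(i)=1$. The tree in (1.1) is a star. If a fraction $z_j$ of its leaves has type $j$, then the gap per leaf is $\min_{j\ne i}(z_i-z_j)\ln(a/b)$. Hence,
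$$\kappa=\ln(a/b)\quad\text{if }a>b,\qquad \kappa=\frac{\ln(b/a)}{k-1}\quad\text{if }a<b.$$
For instance, in a planted bisection with $a>b$ one can name $(a/b)^{(1+o(1))\ln n/\ln\ln n}$ vertices and no more.

### 2.2. Graph colouring

Let $k\ge3$, $c_{ii}=0$ and $c_{ij}=kd/(k-1)$ for $i\neq j$. Then $\Gamma=K_k$, and **M3** reads $d>(k-1)^2$. The robber survives a round only by moving to the vertex that the cop is about to leave. The cop may then choose any of the other $k-1$ vertices. Thus, $t(i)=\infty$, uniform play is optimal for both players, and $\gamma_h=(k-1)^{-h}$.

Let $x_R$ be the probability that the colours at depth $R$ force the colour of the root of $\mathbb T$. A colour is excluded at the root exactly when some child is forced to take it. Hence $x_0=1$ and $x_{R+1}=(1-e^{-dx_R/(k-1)})^{k-1}$, and the model is unfrozen if and only if $x_R\to0$. This happens precisely for
$$d<\min_{y>0}\frac{(k-1)y}{(1-e^{-y})^{k-1}}.$$
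For $k=3$ the right-hand side is $4.910\ldots$. Therefore, for $4<d<4.91$ the largest monochromatic set that can be named in a planted 3-colouring has size
$$n^{\Theta(2^{-\log^*n})}.$$

### 2.3. Rows and rings

Suppose that $c_{ij}>0$ if and only if $|i-j|\le1$. Fix the off-diagonal entries, and choose the diagonal so that **M1** holds with $d$ large. Then all eigenvalues are $d-O(1)$, so **M3** holds. A cop who starts next to the robber drives him to an end of the path, whence $t(i)=\min\{i,k+1-i\}$. Thus, every rate in Theorem 1.1 occurs, and each step towards the middle of the row gains one logarithm.

Now close a row of four classes into a ring: $c_{ii}=a$, $c_{i,i\pm1}=b$ and $c_{i,i+2}=0$, with indices modulo 4. Assume that $0<b\le4$ and $a^2>4(a+2b)$, which gives **M3**. A cop at $j$ reaches every vertex except $j+2$. As in Section 2.2, we obtain $\gamma_h=3^{-h}$ and
$$x_{R+1}=(1-e^{-ax_R/4})(1-e^{-bx_R/4})^2\le(1-e^{-x_R})^2.$$
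So the model is unfrozen, and the answer is $n^{\Theta(3^{-\log^*n})}$, however large $a$ is. In particular, Theorem 1.3 needs $c/d$ to be fixed.

## 3. The algorithm `Select`

A *pattern* for type $i$ consists of a tree $T$ with root $o$, a homomorphism $\sigma:T\to\Gamma$ with $\sigma(o)=i$, and integers $q_x\ge1$ for $x\in T$. Let $\alpha>0$ be a small constant. Divide $V$ into fixed sets $U_0,U_1,U_2$, the last two of size $\lfloor\alpha n\rfloor$.

> **Algorithm 3.1.** `Select`
>
> *Input:* The graph $G$, a pattern $(T,\sigma,q)$ and an integer $N$. *Output:* A set of $N$ vertices, or 'fail'.
>
> 1. Run `Split` on $G[U_0]$ to obtain a partition $X_1,\dots,X_L$ of $U_0$. For $v\notin U_0$ let the *profile* $Y_v$ be the vector of the numbers of neighbours of $v$ in $X_1,\dots,X_L$.
> 2. Run `Calibrate` on $G[U_0\cup U_1]$ to obtain vectors $y(a,q)$ for $a\in[k]$ and $1\le q\le\ln^2n$.
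> 3. Call $v\in U_2$ a *hit* if there is an isomorphism from $T$ onto a component of $G[U_2]$ that maps $o$ to $v$ and each $x$ to a vertex with profile $y(\sigma(x),q_x)$.
> 4. Output $N$ distinct hits chosen uniformly at random, or 'fail' if there are fewer.

Step 3 tests isomorphism of decorated rooted trees, which takes polynomial time. Given the types and edges in $U_0$, let $P_a$ be the distribution of the profile of a vertex of type $a$. Its mean is
$$m_a=\Big(\frac1n\sum_{v\in X_l}c_{a\psi(v)}\Big)_{l\le L}.$$

**Proposition 3.2.** *If $\alpha$ is sufficiently small, there are constants $L$ and $\delta>0$ such that `Split` runs in polynomial time and w.h.p. $\|m_a-m_b\|_1\ge\delta$ for all $a\ne b$.*

**Proposition 3.3.** *`Calibrate` runs in polynomial time. There is a constant $C_0$ such that w.h.p., for some symmetry $\tau$, all $a\neq b$ and all $q\le \ln^2 n$, the vector $y=y(a,q)$ satisfies*
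$$P_{\tau(a)}(y)\ge(2q)^{-C_0q},\qquad P_{\tau(b)}(y)\le e^{-q}P_{\tau(a)}(y).\tag{3.1}$$

For the rest of this section and in Section 5 we condition on types and edges in $U_0\cup U_1$ for which (3.1) holds. Renaming the types, we may take $\tau$ to be the identity. The pairs $(\psi(v),Y_v)$ with $v\in U_2$ are then independent and identically distributed. Given the types, the edges inside $U_2$ are independent of the profiles and have their original distribution.

Define the *weight* of a map $\sigma':T\to[k]$ by
$$w(\sigma')=\prod_{x\in T}\pi_{\sigma'(x)}P_{\sigma'(x)}\big(y(\sigma(x),q_x)\big)\prod_{x\ne o}c_{\sigma'(x^-)\sigma'(x)}.$$
The *risk* $\beta$ of the pattern is the fraction of the total weight carried by the maps with $\sigma'(o)\ne i$. Its *cost* is
$$\sum_{x\in T}\big[\ln(\operatorname{ch}(x)!)+C_1q_x\ln(2q_x)\big],$$
where $C_1$ is a sufficiently large constant.

**Proposition 3.4.** *Fix $\varepsilon>0$. If the cost is at most $(1-\varepsilon)\ln n$, $N\le n^{\varepsilon/2}$ and $N\beta=o(1)$, then w.h.p. `Select` outputs an $i$-pure set of size $N$.*

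**Proposition 3.5.** *If $t=t(i)<\infty$, then $0<\kappa<\infty$. For every small $\varepsilon>0$ one can construct in polynomial time a pattern of cost at most $(1-\varepsilon+o(1))\ln n$ and risk at most $\exp(-(\kappa-O(\varepsilon))\ln n/\ln_{(t+1)}n)$.*

**Proposition 3.6.** *If $t(i)=\infty$, then one can construct in polynomial time a pattern of cost at most $\frac12\ln n$ and risk at most $\exp(-\Omega(\gamma_{h(n)}\ln n))$.*

Together with Lemma 1.5 and (1.6), these propositions imply the attainability statements in Theorems 1.1 and 1.2.

## 4. Computing the profiles

### 4.1. The procedure `Split`

The graph $G[U_0]$ is within total variation distance $o(1)$ of our model on $\#U_0$ vertices with matrix $(1-2\alpha)c$. Choose $\alpha$ so small that this matrix still satisfies **M1**–**M3**. In this subsection only, $n,c,d$ denote the parameters of the new model.

Let $R=\lfloor\eta\ln n\rfloor$ for a small constant $\eta>0$. Let $D$ be the 0/1 matrix indicating the pairs of vertices at distance exactly $R$, and let $k_0$ be the number of eigenvalues of $(c_{ab}\pi_b)$ with $\mu^2>d$. We use the following result of Stephan and Massoulié [19, Theorems 7 and 10].

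**Lemma 4.1.** *Suppose that **M1** and **M2** hold, $k_0\ge2$ and $\eta<1/(12\ln d)$. Then w.h.p. all but $k_0$ eigenvalues of $D$ have absolute value at most $d^{R/2}(\ln n)^{O(1)}$.*

`Split` computes orthogonal eigenvectors for the $k_0$ eigenvalues of $D$ of largest absolute value, scaled to norm $\sqrt n$. For a small constant $\zeta>0$, it replaces the entries of absolute value greater than $1/\zeta$ by 0 and rounds the others towards 0 to multiples of $\zeta$. It returns the common level sets $X_1,\dots,X_L$ of the rounded vectors.

**Proof of Proposition 3.2.** Fix $a\ne b$, and take $\phi,\mu$ from **M3** for this pair. Let $x_v=c_{a\psi(v)}-c_{b\psi(v)}$ and $z_v=\phi_{\psi(v)}$.

Let $\Sigma_s$ be the sum of $\phi_{\sigma(u)}$ over generation $s$ of $\mathbb T$. Given the first $s$ generations, $\Sigma_{s+1}$ has mean $\mu\Sigma_s$ and variance $O(Z_s)$. Hence,
$$\mathrm E\big[(c_{a\sigma(o)}-c_{b\sigma(o)})\Sigma_R\big]=\mu^{R+1}(\phi_a-\phi_b),\qquad \mathrm E\Sigma_R^2=O\Big(\sum_{s\le R}d^s\mu^{2(R-s)}\Big)=O(\mu^{2R}).$$

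Both $\langle x,Dz\rangle$ and $\|Dz\|^2$ have the form $\sum_vF_v$, where $F_v$ depends on the typed ball of radius $R$ about $v$ and is bounded by a constant times the square of its size. Domination by a binomial branching process gives $\mathrm EF_v^4=e^{O(R)}$, and the same bound holds on the tree. By Lemma 1.4 and Cauchy–Schwarz, $\mathrm EF_v$ and $\mathrm EF_vF_w$ ($v\ne w$) differ from their values on independent trees by $e^{O(R)}n^{-1/2}$. For small $\eta$, Chebyshev's inequality therefore shows that w.h.p.
$$|\langle x,Dz\rangle|=\Omega(n|\mu|^R),\qquad\|Dz\|=O(\sqrt n|\mu|^R).$$

Let $\Pi$ be the projection onto the span of the $k_0$ eigenvectors. By Lemma 4.1,
$$|\langle x,Dz\rangle|\le\|\Pi x\|\cdot\|Dz\|+nd^{R/2}(\ln n)^{O(1)}.$$
As $\mu^2>d$, we get $\|\Pi x\|=\Omega(\sqrt n)$. Thus, one of the eigenvectors $\xi$ satisfies $|\langle x,\xi\rangle|\ge\delta'n$ for a constant $\delta'>0$. Rounding changes $\xi$ by at most $2\zeta n$ in $\ell_1$, and $x$ has bounded entries. So for small $\zeta$ the rounded vector $\tilde\xi$ satisfies
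$$\delta'n/2\le|\langle x,\tilde\xi\rangle|\le\zeta^{-1}\sum_l\Big|\sum_{v\in X_l}x_v\Big|.$$
Up to a constant factor, the right-hand side is $n\|m_a-m_b\|_1$. □

### 4.2. The procedure `Calibrate`

Let $\mathrm{Po}_z$ be the product of Poisson distributions with mean vector $z$. Let $\mathcal K$ be the compact set of all $k$-tuples $\mathbf z=(z_a)$ of vectors in $[0,d]^L$ with pairwise $\ell_1$-distances at least $\delta/2$. Define
$$\mathcal Q_{\mathbf z}=d^{-1}\sum_{a,b}\pi_a\pi_bc_{ab}\,\mathrm{Po}_{z_a}\otimes\mathrm{Po}_{z_b}.$$
We compare distributions on pairs of profiles in the metric $\sum_{y,y'}2^{-\|y\|_1-\|y'\|_1}|\mathcal Q(y,y')-\mathcal Q'(y,y')|$.

`Calibrate` computes the empirical distribution $\hat{\mathcal Q}$ of $(Y_u,Y_v)$ over the ordered adjacent pairs in $U_1$. Among the polynomially many points of $\mathcal K$ whose coordinates are multiples of $1/n$, it finds a point $\hat{\mathbf m}$ that minimizes the distance of $\mathcal Q_{\hat{\mathbf m}}$ from $\hat{\mathcal Q}$, up to an error of $1/n$. Let $\eta=\delta^2/(24dL)$, let $I_a=\{l:\hat m_{al}\ge\eta\}$, and let $K$ be a large constant. The output is
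$$y(a,q)_l=\lfloor Kq\,\hat m_{al}\rfloor\quad\text{for }l\in I_a,\qquad y(a,q)_l=0\quad\text{otherwise}.$$

**Proof of Proposition 3.3.** Condition on the types and edges in $U_0$. We may assume the conclusion of Proposition 3.2 and, by **M1**, that $\|m_a\|_1=(1-2\alpha)d+o(1)$ for all $a$.

The coordinates of a profile are independent sums of Bernoulli variables with means $O(1/n)$. The $j$th elementary symmetric function of non-negative numbers $p_v$ lies between $(\sum p_v-j\max p_v)_+^j/j!$ and $(\sum p_v)^j/j!$. Hence $P_a(y)=\mathrm{Po}_{m_a}(y)+o(1)$ for fixed $y$. Moreover, uniformly for $\|y\|_1\le\ln^3n$,
$$P_a(y)\le(1+o(1))\mathrm{Po}_{m_a}(y),\tag{4.1}$$
with asymptotic equality if $m_{al}\ge\eta/2$ whenever $y_l>0$.

The number of adjacent pairs in $U_1$ with two given profiles has variance $O(n)$. Thus, w.h.p. $\hat{\mathcal Q}$, and hence $\mathcal Q_{\hat{\mathbf m}}$, is within $o(1)$ of $\mathcal Q_{\mathbf m}$.

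Poisson distributions with distinct means are linearly independent, because their generating functions are distinct exponentials (cf. [20]). Suppose that $\mathcal Q_{\mathbf z}=\mathcal Q_{\mathbf z'}$ with $\mathbf z,\mathbf z'\in\mathcal K$. Comparing first marginals gives $z'_a=z_{\tau(a)}$ for a permutation $\tau$ that preserves $\pi$. Comparing the coefficients of the products then shows that $\tau$ is a symmetry. By compactness, w.h.p. $\hat m_a=m_{\tau(a)}+o(1)$ for some symmetry $\tau$, which we take to be the identity.

Let $y=y(a,q)$. The first bound in (3.1) follows from the equality case of (4.1), since $\|y\|_1=O(q)$. For the second, (4.1) and the inequality $\ln u\ge2(1-u^{-1/2})$ give
$$\ln\frac{P_a(y)}{P_b(y)}\ge2\sum_{l\in I_a}y_l\Big(1-\sqrt{\frac{m_{bl}}{m_{al}}}\Big)-o(1)\ge Kq\Big(2\sum_{l\in I_a}\big(m_{al}-\sqrt{m_{al}m_{bl}}\big)-o(1)\Big)-O(1),$$
where the $O(1)$ term does not depend on $K$. By Cauchy–Schwarz,
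$$2\sum_{l=1}^L\big(m_{al}-\sqrt{m_{al}m_{bl}}\big)=\sum_{l=1}^L\big(\sqrt{m_{al}}-\sqrt{m_{bl}}\big)^2+o(1)\ge\frac{\delta^2}{4d}-o(1).$$
The indices $l\notin I_a$ contribute at most $3\eta L=\delta^2/(8d)$ to the left-hand side. Hence $\ln(P_a(y)/P_b(y))\ge q$ if $K$ is large. □

## 5. Patterns

### 5.1. Proof of Proposition 3.4

Let $s=\#T$. The bound on the cost gives $s=O(\ln n)$ and $q_x=O(\ln n)$.

Fix an injection $T\to U_2$ and a map $\sigma':T\to[k]$. The probability that the image has the types $\sigma'$, the prescribed profiles and the edges of $T$ is $n^{1-s}w(\sigma')$. Given this, it spans no further edge with probability $1-O(s^2/n)$. By **M1**, each other vertex of $U_2$ independently has no neighbour in the image with probability $1-ds/n+O(s^2/n^2)$.

Let $\mathrm{aut}\le\prod_x\operatorname{ch}(x)!$ be the number of automorphisms of $T$ that preserve the root and the prescribed profiles. Every hit arises from exactly $\mathrm{aut}$ injections. So the expected number of hits of type $j$ is
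$$(1+O(s^2/n))\,\frac{n(\alpha e^{-\alpha d})^s}{\mathrm{aut}}\sum_{\sigma':\sigma'(o)=j}w(\sigma').\tag{5.1}$$

Let $X$ be the number of hits, and let $X'$ be the number of those whose type is not $i$. Keeping only the term $\sigma'=\sigma$ and using (3.1), we obtain $\mathrm EX\ge ne^{-\mathrm{cost}}\ge n^\varepsilon$, provided that $C_1$ is large. Furthermore, (5.1) gives $\mathrm EX'=(1+o(1))\beta\,\mathrm EX$.

The same computation for two disjoint injections shows that pairs of hits in different components contribute $(1+o(1))(\mathrm EX)^2$ to $\mathrm EX^2$. Pairs in the same component contribute at most $s\,\mathrm EX$. Thus, $X\ge\mathrm EX/2\ge N$ w.h.p. The probability that this occurs and a hit of the wrong type is chosen is at most $2N\,\mathrm EX'/\mathrm EX=o(1)$. □

### 5.2. Proof of Proposition 3.5

Each term in (1.1) is bounded, so $\kappa<\infty$. To see that $\kappa>0$, take the tree of all walks in $\Gamma$ from $i$ of length at most $t-1$, and let $\sigma$ map each walk to its endpoint. To each vertex of depth $t-1$ and type $a$ attach $\lceil K\pi_lc_{al}\rceil$ leaves of type $l$, for every $l$.

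A map $\sigma'$ as in (1.1) is a strategy of the cop. Since the robber can survive $t-1$ rounds, $\sigma'$ changes the type of some vertex at depth $t-1$. If the type of such a vertex changes from $a$ to $b$, then its leaves contribute
$$K\sum_l\pi_lc_{al}\ln(c_{al}/c_{bl})+O(1).$$
By **M1** the sum is $d$ times a relative entropy. It is positive, because **M3** implies that the rows of $c$ are distinct. Hence the gap is positive for large $K$.

Now fix $(T_0,\sigma_0)$ with $\operatorname{gap}(T_0,\sigma_0)>(\kappa-\varepsilon)\#\partial T_0>0$. Let $M=\ln n/\ln_{(t+1)}n$, and put
$$r_s=\lceil\ln_{(s)}n\rceil\quad(2\le s\le t),\qquad r_1=\Big\lfloor\frac{(1-\varepsilon)M}{\#\partial T_0\cdot r_2\cdots r_t}\Big\rfloor.$$
The vertices of $T$ are the tuples $(x,j_1,\dots,j_s)$, where $x\in T_0$ has depth $s$ and $j_u\in[r_u]$. Such a tuple has parent $(x^-,j_1,\dots,j_{s-1})$ and type $\sigma_0(x)$. All $q_x$ equal a large constant $Q$.

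*The cost.* We have $\#\partial T\sim(1-\varepsilon)M$. For $1\le s<t$ there are $O(M/\ln_{(s+1)}n)$ vertices at depth $s$, so $T^\circ=T\setminus\partial T$ has $o(M)$ vertices. A vertex $x$ at depth $s-1$ with children satisfies $\ln\operatorname{ch}(x)\le\ln_{(s+1)}n+O(1)$. Therefore, the cost is at most
$$\#\partial T\cdot\ln_{(t+1)}n+O(M)=(1-\varepsilon+o(1))\ln n.$$

*The risk.* Fix a homomorphism $\sigma':T^\circ\to\Gamma$ with $\sigma'(o)\ne i$, and let $\zeta=de^{-Q}/\min_a\pi_a$. By (3.1), the total weight of the extensions of $\sigma'$ to $T$ is at most
$$w(\sigma)\,e^{O(\#T^\circ)}\prod_{x\in\partial T}\frac{c_{\sigma'(x^-)\sigma(x)}+\zeta}{c_{\sigma(x^-)\sigma(x)}}.\tag{5.2}$$
Each choice of $(j_1,\dots,j_t)$ defines a copy of $T_0$ in $T$, and these copies partition $\partial T$. As $\zeta\to0$, the part of the product in (5.2) that belongs to one copy tends either to 0 or to a number at most $\exp(-\operatorname{gap}(T_0,\sigma_0))$. Since $T_0$ is fixed, we can choose $Q$ so that this part is always at most $\exp(-(\kappa-\varepsilon)\#\partial T_0)$. Summing over the $e^{o(M)}$ choices of $\sigma'$ gives
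$$\beta\le\exp\big(-(\kappa-\varepsilon)(1-\varepsilon)M+o(M)\big).\qquad\square$$

### 5.3. Proof of Proposition 3.6

Let $h=h(n)$, and let $\rho$ be an optimal distribution on the robber's walks of length $h$. As $h=\log^*n+O(1)$, the game has size $n^{o(1)}$, and $\rho$ can be found by linear programming. Write $\rho(a\mid\omega)$ for the conditional probability that the initial segment $\omega$ is followed by $a$. For a small constant $\eta>0$ put
$$r_s=\lceil\lambda_{s-1}\rceil\quad(2\le s\le h),\qquad r_1=\Big\lceil\frac{\eta\ln n}{r_2\cdots r_h}\Big\rceil.$$
Since $r_2\cdots r_h=(\ln n)^{o(1)}$, we have $\eta\ln n\le r_1\cdots r_h\le2\eta\ln n$. Moreover, $r_s\le\lambda_{s-1}+1$ for all $s$.

Each vertex of $T$ carries a walk from $i$, and $\sigma$ maps the vertex to the endpoint of that walk. The root carries the trivial walk. For $s\le h$, a vertex at depth $s-1$ that carries $\omega$ has $\lceil r_s\rho(a\mid\omega)\rceil$ children that carry $\omega a$, for each $a$. Finally, let $q_x=Q(1+\operatorname{ch}(x))$, where $Q$ is a large constant that does not depend on $\eta$.

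*The cost.* By (1.4), $\sum_s1/r_s=O(1)$. Hence the number of vertices at depth $s\ge1$ is
$$n_s\le\prod_{u\le s}(r_u+k)=O(r_1\cdots r_s)=O\Big(\frac{\eta\ln n}{\lambda_s\cdots\lambda_{h-1}}\Big).$$
Furthermore, $\ln(r_s+k+2)=O(\lambda_s)$. Thus, the cost is
$$O\Big(\sum_{s=1}^hn_s\lambda_s\Big)=O(\eta\ln n)\Big(\lambda_h+1+\sum_{s\le h-2}\frac1{\lambda_{s+1}}\Big)=O(\eta\ln n),$$
which is at most $\frac12\ln n$ for small $\eta$.

*The risk.* Let $\sigma'$ be a homomorphism with $\sigma'(o)\ne i$, and let $A$ be the component of the root in $\{x:\sigma'(x)\ne\sigma(x)\}$. We claim that
$$\#A\ge u_0:=\eta\gamma_h\ln n.\tag{5.3}$$
Let the robber play $\rho$. The cop follows his walk down $T$, each time choosing uniformly among the children that carry the current initial segment. When she is at $x\in T$, she occupies $\sigma'(x)$. This is a legal strategy, so the robber survives with probability at least $\gamma_h$. In that event the final vertex of $T$ lies in $A$. Any given leaf is reached with probability at most $1/(r_1\cdots r_h)$, and (5.3) follows.

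Let $\sigma''$ equal $\sigma$ on $A$ and $\sigma'$ elsewhere. This is a homomorphism, because $\sigma'=\sigma$ on the neighbours of $A$ outside $A$. By (3.1),
$$w(\sigma')\le(Ce^{-Q})^{\operatorname{vol}(A)}w(\sigma''),$$
where $C$ depends only on $\pi$ and $c$. Given $A$ and $\sigma''$, there are at most $k^{\operatorname{vol}(A)}$ possibilities for $\sigma'$. Choose $Q$ so that $2kCe^{-Q}\le1/e$. Then (1.2) and (5.3) yield
$$\beta\le\sum_{u\ge u_0}(2kCe^{-Q})^u\le2e^{-u_0}.$$
Finally, $u_0\to\infty$ by Lemma 1.5. □

## 6. The upper bounds

### 6.1. Loose vertices

The conditional distribution of $\psi$ given $G$ is
$$\nu(\psi)\propto\prod_v\pi_{\psi(v)}\prod_{vw\in E(G)}c_{\psi(v)\psi(w)}\prod_{vw\notin E(G)}\big(1-c_{\psi(v)\psi(w)}/n\big).\tag{6.1}$$
Changing $s$ types alters the first and third products by a factor $e^{O(s)}$.

Suppose that for each $v$ we are given a family $\mathcal A_v$, determined by $G$, of at most $F$ vertex sets of size at most $s$. Call $v$ *$B$-loose* under $\psi$ if there is a map $\psi'$ that differs from $\psi$ at $v$, agrees with $\psi$ outside some $A\in\mathcal A_v$, and satisfies $\nu(\psi')\ge e^{-B}\nu(\psi)$.

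**Lemma 6.1.** *Suppose that $sFk^se^B=o(N)$ and that w.h.p. all but at most $N/2$ vertices of $V_i$ are $B$-loose. Then every algorithm outputs a subset of $V_i$ of size at least $N$ with probability $o(1)$.*

**Proof.** Fix $G$, the coins of the algorithm, and thus its output $S$, with $\#S\ge N$. Consider the pairs $(\psi,v)$ such that $\psi$ equals $i$ on $S$ and $v\in S$ is $B$-loose under $\psi$. Assign to each pair a map $\psi'$ as above.

A given $\psi'$ is assigned to at most $sFk^s$ pairs. Indeed, $v$ is one of the at most $s$ vertices of $S$ at which $\psi'\ne i$. There are then at most $F$ choices for $A$ and $k^s$ choices for $\psi$ on $A$. Hence,
$$\sum_{(\psi,v)}\nu(\psi)\le sFk^se^B.$$
So the $\nu$-probability that $S\subset V_i$ and $S$ contains at least $N/2$ loose vertices is at most $2sFk^se^B/N=o(1)$. □

Symmetries preserve $t$, $\kappa$ and $\gamma_h$. Therefore, it suffices to verify the hypotheses of Lemma 6.1 for $V_i$.

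### 6.2. Proof of Theorem 1.1

Only the upper bound remains. Let $M=\ln n/\ln_{(t+1)}n$. For $1\le u\le t$ choose $\lambda$ with $g^{\circ u}(\lambda)=\ln n/\ln\ln n$, so that $\lambda\sim\ln_{(u+1)}n$. By (1.3) and Markov's inequality,
$$Z_u\le(1+o(1))\ln n/\ln_{(u+1)}n$$
with probability at least $1-1/n$. By Lemma 1.4, the following holds for all vertices $v$ except for a set of expected size $O(1)$. The ball of radius $t$ about $v$ induces a tree with at most $(1+o(1))M$ vertices at depth $t$ and at most $s=o(M)$ other vertices.

For such $v$ let $\mathcal A_v$ consist of the ball of radius $t-1$, and otherwise let $\mathcal A_v=\emptyset$. If such a $v$ lies in $V_i$, replace $\psi$ on the tree by a minimizer $\sigma'$ in (1.1). The edges that reach depth $t$ change (6.1) by the factor $e^{-\operatorname{gap}}\ge e^{-(\kappa+o(1))M}$. All remaining factors change by $e^{O(s)}$. Thus, $v$ is $(\kappa+o(1))M$-loose, and Lemma 6.1 applies with $F=1$ and $N=e^{(\kappa+\varepsilon)M}$. □

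### 6.3. Proof of Theorem 1.2

Only part (2) remains. For $x\in\mathbb T$ let $\mathbb T_x$ be the subtree rooted at $x$. For $j\ne\sigma(x)$ let $W_j(x)$ be the least volume of a subtree $A\ni x$ of $\mathbb T_x$ such that some homomorphism $\mathbb T_x\to\Gamma$ maps $x$ to $j$ and agrees with $\sigma$ outside $A$. Let $W(x)=\max_{j\neq\sigma(x)}W_j(x)$. The model is unfrozen if and only if $W(o)<\infty$ almost surely. A subscript $a$ on $\mathrm P$ or $\mathrm E$ denotes conditioning on $\sigma(o)=a$. The next lemma is proved in Section 8.3.

**Lemma 6.2.** *If the model is unfrozen, then there is $\lambda_*>0$ such that $\mathrm E_a\exp(\lambda_*W(o))\le2$ for all $a$.*

Let $h=h(n)$, and let $\Lambda$ be the sum of $W(x)$ over generation $h$. By (1.3) and Lemma 6.2,
$$\mathrm Ee^{\lambda_sZ_s}=n\quad(0\le s\le h),\qquad \mathrm Ee^{\lambda_*\Lambda}\le\mathrm E2^{Z_h}\le n.$$
Hence, with probability $1-O(hn^{-2})$,
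$$Z_s\le3\ln n/\lambda_s\quad(0\le s\le h),\qquad\Lambda\le3\ln n/\lambda_*.\tag{6.2}$$

Assume (6.2) and $\sigma(o)=i$. Sample a deterministic strategy from the randomized strategy of Lemma 1.5(2), and apply it along every branch of $\mathbb T$ down to depth $h$. This gives a homomorphism that changes the root. The changed vertices form a subtree, and each vertex at depth $s$ is changed with probability at most $k^{k^2+h-s}\gamma_h$. Below each changed vertex $x$ of depth $h$, extend the homomorphism using a subtree of volume at most $W(x)$. By (1.4) and (6.2), the expected total volume is at most
$$k^{k^2}\gamma_h\Big(\sum_{s<h}k^{h-s}(Z_s+Z_{s+1})+\Lambda\Big)=O(\gamma_h\ln n).$$
Consequently, $\min_{j\ne i}W_j(o)\le m$, where $m=\lceil C'\gamma_h\ln n\rceil$ for a constant $C'$. This event depends only on $\mathbb T$ up to depth $m$.

We return to $G$. If the ball of radius $m$ about $v$ induces a tree, let $\mathcal A_v$ consist of its subtrees that contain $v$ and have volume at most $m$. Otherwise let $\mathcal A_v=\emptyset$. By (1.2), $\#\mathcal A_v\le2^m$. At most $m$ edges meet a set $A\in\mathcal A_v$. So passing from one homomorphism to another by changes inside $A$ alters (6.1) by a factor $e^{O(m)}$.

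By Lemma 1.4, the expected number of vertices of $V_i$ that are not $O(m)$-loose is $e^{O(m)}$. As $m\to\infty$, Markov's inequality and Lemma 6.1 show that $e^{Cm}$ is unattainable for a large constant $C$. The assertion follows from (1.6). □

## 7. Certifying the core

In this section we prove Theorem 1.3. Condition on $\psi$, and assume that $\#V_a\sim\pi_an$ for all $a$. With $\pi$ and $c/d$ fixed, the squared distances between distinct columns of the density matrix in [7] are $\Theta(d^2/n)$. The separation required there is $O(d\ln d/n)$. Hence conditions **R1**–**R3** of [7] hold for large $d$. Theorem 1.1, properties **H1**–**H4** and Lemma 8.4 of that paper then give the following w.h.p.

**C1.** `Partition` computes a map $\chi:V\to[k]$ that agrees with $\psi$ on $H$ up to a permutation of the types. Moreover, $\#(V\setminus H)\le d^{-4}n$, and at most $n$ edges meet $V\setminus H$.

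**C2.** Each $v\in H\cap V_a$ has $\pi_bc_{ab}+O(\sqrt{d\ln d})$ neighbours in $V_b$ for every $b$, and at most 100 neighbours outside $H$.

**C3.** Every set $B$ of at most $n(\min_a\pi_a/(2d))^2$ vertices spans at most $10\#B$ edges.

The algorithm first counts the ordered adjacent pairs between the classes of $\chi$ and divides by $dn$. By **C1**, the result is within $O(1/d)$ of a permuted copy of the fixed matrix $(\pi_a\pi_bc_{ab}/d)$. The algorithm renumbers the classes to obtain the best fit. For large $d$ the remaining permutation preserves this matrix and hence its row sums $\pi_a$, so it is a symmetry. We may thus assume that $\chi=\psi$ on $H$.

Next, by repeatedly deleting vertices, the algorithm computes the largest set $J$ with the following property. For every $v\in J$ and every $a\in\Gamma(\chi(v))$, at least 21 neighbours of $v$ lie in $J\cap\chi^{-1}(a)$. It outputs $S_i=J\cap\chi^{-1}(i)$. By **C2** we have $H\subset J$ for large $d$, so $H\cap V_i\subset S_i$.

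Let $B$ be the set of all $v\in J$ for which the position $(\chi(v),\psi(v))$ is open. Then $B\subset V\setminus H$. For $v\in B$ let $a'$ be the robber's move from (1.5). Every neighbour $u\in J\cap\chi^{-1}(a')$ of $v$ satisfies $\psi(u)\in\Gamma(\psi(v))$, and therefore lies in $B$. Thus, $B$ spans at least $21\#B/2$ edges. By **C1** and **C3** it is empty.

Finally, if $t(i)=\infty$, then $(i,j)$ is open for every $j\ne i$. Hence $S_i\setminus V_i\subset B=\emptyset$. □

## 8. Proofs of auxiliary lemmas

### 8.1. Proof of Lemma 1.4

Consider a possible outcome of $(\mathbb T,\sigma)$ up to depth $R$. Suppose that it has $s\le\sqrt n$ vertices, $s'$ of which are at depth less than $R$, and that it has $\mathrm{aut}$ automorphisms preserving the root and the types. Let
$$w=\prod_x\pi_{\sigma(x)}\prod_{x\ne o}c_{\sigma(x^-)\sigma(x)}.$$
The probability of this outcome is $we^{-ds'}/\mathrm{aut}$. As in Section 5.1, the probability that the ball in $G$ is isomorphic to it equals
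$$\frac{(n-1)\cdots(n-s+1)}{n^{s-1}}\cdot\frac w{\mathrm{aut}}\Big(1-O\Big(\frac{s^2}n\Big)\Big)\Big(1-\frac{ds'}n+O\Big(\frac{s^2}{n^2}\Big)\Big)^{n-s}.$$
The ratio of the two probabilities is $1+O(s^2/n)$. Hence the total variation distance is $O(\mathrm E(Z_0+\dots+Z_R)^2/n)=e^{O(R)}/n$. For two roots, apply the same computation to forests with two components. □

### 8.2. Proof of Lemma 1.5

By (1.5), a robber who performs simple random walk from an open position keeps the position open for $u$ rounds with probability at least $k^{-u}$, whatever the cop does. This gives $\gamma_h\ge k^{-h}$. For the upper bound, every $\theta$ rounds the cop picks a uniformly random vertex of $\Gamma$ and walks there in exactly $\theta$ steps. Against a fixed walk, each attempt succeeds with probability at least $1/k$.

For part (2), take an optimal strategy of the cop for $h$ rounds. Suppose that against some walk of length $u\le h$ the final position is open with probability $p$. If the robber continues at random, he survives with probability at least $pk^{u-h}$. Therefore,
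$$p\le k^{h-u}\gamma_h.\tag{8.1}$$
Modify the strategy so that, once the position is not open, the cop captures the robber within $k^2$ further rounds. If the robber now survives $s\ge k^2$ rounds, then all positions up to round $s-k^2$ were open, and the modification had not taken effect by then. Thus, (8.1) with $u=s-k^2$ gives the claim. For $s<k^2$ the claimed bound is at least 1 by part (1). □

### 8.3. Proof of Lemma 6.2

Let $x_1,\dots,x_z$ be the vertices of generation $\theta$, and let $Z$ be the volume of the set of vertices of smaller depth. Then $z\le Z$, and by (1.3) all exponential moments of $Z$ are finite. If $z\ge1$, let $l^*$ be an index that maximizes $W(x_l)$.

Given any $j$, map the path from $o$ to $x_{l^*}$ to a walk from $j$ to $\sigma(x_{l^*})$. Extend this arbitrarily to a homomorphism on the vertices of depth at most $\theta$, and then optimally below each $x_l$. Nothing needs to be changed below $x_{l^*}$. Hence,
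$$W(o)\le Z+\sum_{l\ne l^*}W(x_l),\tag{8.2}$$
and this also holds, with an empty sum, if $z=0$. For any $K>0$, inequality (8.2) remains true with $W$ replaced by $W'=\min\{W,K\}$.

For $0\le\lambda\le1$ let
$$f(\lambda)=\max_a\mathrm E_a\big[e^{\lambda W'(o)}-1\big],\qquad\xi_l=e^{\lambda W'(x_l)}-1.$$
Fix $B>0$ and let $p_B=\max_a\mathrm P_a[W(o)>B]$. For $l\ne l^*$, either $\xi_l\le e^{\lambda B}-1$ or $W(x_{l^*})>B$. Therefore,
$$\prod_{l\ne l^*}(1+\xi_l)\le1+z(e^{\lambda B}-1)+\sum_{l\ne l'}\xi_l\mathbf 1\{W(x_{l'})>B\}+\sum_{I\subset[z],\,\#I\ge2}\ \prod_{l\in I}\xi_l.$$
Given the typed tree up to depth $\theta$, the variables $W(x_l)$ are independent. If $f(\lambda)\le1$, the conditional expectation of the right-hand side is thus at most
$$1+z(e^{\lambda B}-1)+z^2p_Bf(\lambda)+2^zf(\lambda)^2.$$
Multiplying by $e^{\lambda Z}$ and taking expectations, we find that whenever $f(\lambda)\le1$,
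$$f(\lambda)\le C\big(\lambda+e^{\lambda B}-1+p_Bf(\lambda)+f(\lambda)^2\big),\tag{8.3}$$
where $C\ge1$ depends only on $d$ and $\theta$.

Since the model is unfrozen, we can choose $B$ with $Cp_B\le1/4$. Then choose $0<\lambda_*\le1$ with $C(\lambda_*+e^{\lambda_*B}-1)<1/(8C)$. Neither choice depends on $K$. By (8.3), $f$ cannot take the value $1/(4C)$ on $[0,\lambda_*]$, for the right-hand side would then be smaller than $1/(4C)$. As $W'$ is bounded, $f$ is continuous, and $f(0)=0$. Hence $f(\lambda_*)<1/(4C)$. Letting $K\to\infty$ completes the proof. □
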